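# Minimax and adaptive estimation for varying coefficient partially linear measurement errors models with irregular errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a varying coefficient partially linear model in which some linear covariates are smooth functions of an ancillary variable and are measured with error. We assume errors independent of the covariates, a nondegenerate design, non-vanishing slopes for the error-prone covariates, and known smoothness of order at least one. For every choice of independent errors whose laws are log-concave or have finite Fisher information, we find the minimax rates for the linear and the varying coefficients, up to logarithmic factors. The rates are given by a penalized version of the asymptotic variance of a regression quantile. They can be polynomially faster than root-$n$, and they then depend on how accurately the equations of the model calibrate one another. A single estimator attains them without knowing the error laws. Its error bounds are computed from the data and remain valid without moment or shape conditions on the errors.

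*Key words and phrases.* Adaptive estimation, ancillary variables, errors-in-variables, log-concave density, minimax rate, quantiles, varying coefficient models.

## 1 Introduction

An error-prone covariate can often be recovered by smoothing its measurements against an ancillary variable, such as time or age. Combining this device with a varying coefficient partially linear regression gives the model

$$
\begin{cases}
Y=\boldsymbol\beta^\tau\boldsymbol\xi(V)+\boldsymbol\theta^\tau\mathbf W+\alpha_0(U)+\boldsymbol\alpha(U)^\tau\mathbf X+\varepsilon,\\
\boldsymbol\eta=\boldsymbol\xi(V)+\mathbf e,
\end{cases}\tag{1.1}
$$

where $\tau$ denotes transposition, $\boldsymbol\xi\in\mathbb R^d$, $\mathbf W\in\mathbb R^r$, $\mathbf X\in\mathbb R^p$, and $U$ and $V$ are univariate. We observe $n$ independent copies of $(Y,\boldsymbol\eta,O)$, where $O=(U,V,\mathbf W,\mathbf X)$. The errors are independent of $O$, and the functions $\boldsymbol\xi$, $\alpha_0$ and $\boldsymbol\alpha$ are unknown.

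Least-squares methods for such de-noised covariates were developed by Cai, Naik and Tsai (2000), Cui, He and Zhu (2002) and Zhou and Liang (2009). To gain efficiency under non-normal errors, Zhang et al. (2018) combined local linear calibration with the composite quantile regression of Zou and Yuan (2008) and Kai, Li and Zou (2011), and obtained root-$n$ estimators. Their Remark 5 notes that no general efficiency result is available for (1.1), and raises the question of how efficiency depends on the distribution of $\mathbf e$. We study this question with all estimators as competitors. How accurately can (1.1) be estimated under given error laws, and must the laws be known?

For errors with finite Fisher information, adaptation is a matter of constants and has a long history. See Bickel (1982), Schick (1993) and, recently, Feng et al. (2024) and Young, Shah and Samworth (2026). Uniform and exponential errors, and gamma, Weibull or beta errors with small shape parameters, have infinite information. The classical bound then says nothing, and the rate itself is in question.

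In parametric models, rates under such errors are governed by the Hellinger distance (Ibragimov and Has'minskii, 1981), and extreme regression quantiles become useful (Chernozhukov, 2005). Baraud, Birgé and Sart (2017) and Kao, Xu and Zhang (2024) constructed estimators that adapt to irregular error laws. Compton and Valiant (2025) and Wang and Gao (2026) estimated a location parameter at essentially the best rate for each symmetric log-concave law. The latter expressed that rate through quantiles. See Compton and Schramm (2026) for linear regression.

In nonparametric regression, one-sided errors were studied by Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014). The closest semiparametric result that we know is due to Reiß and Selk (2017). They estimated linear functionals of an $s$-smooth boundary at the rate $n^{-(2s+1)/(2s+2)}$ when the noise has a jump at its endpoint. These works do not give the rate of a Euclidean parameter, in the presence of nuisance functions, for each law in a nonparametric class of error laws. Nor do they treat equations that share an unknown regressor.

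We obtain such a result for (1.1), up to logarithmic factors and under the conditions listed in the Appendix. Each equation contributes the effective variance

$$
\inf_{\kappa}\left\{\frac{\kappa(1-\kappa)}{f^2(F^{-1}(\kappa))}+\frac{t^2}{\kappa(1-\kappa)}\right\}.
$$

The first term is the familiar variance of the $\kappa$th regression quantile. The second is the price of knowing the regression function only to accuracy $t$. The accuracies of the $d+1$ equations are determined jointly, because the worst calibrated equation can be recalibrated from the others.

Section 2 defines the rates, constructs the estimator and gives the upper bounds. Section 3 gives matching lower bounds. Section 4 works out examples. Conditions and proofs are collected in the Appendix.

## 2 Semiparametric adaptive estimation

Put $\eta_0=Y$, $e_0=\varepsilon$ and $\xi_0=\boldsymbol\beta^\tau\boldsymbol\xi$. Then (1.1) consists of $d+1$ equations

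$$
\eta_j=g_j(O)+e_j,\qquad j=0,\dots,d .
$$

Let $F_j$ be the law of $e_j$. The varying coefficients have Hölder smoothness $a\ge1$, and $\boldsymbol\xi$ has smoothness $s\ge1$. Write $a^*=2a/(2a+1)$, $s^*=2s/(2s+1)$ and $\xi_j^c=\xi_j-\int_0^1\xi_j$.

Throughout, $L=\lceil\log n\rceil$, $n\ge n_0$, and $x\lesssim y$ means $x\le L^Cy$. The constants $c$, $C$ and $n_0$ depend only on $a,s,d,r,p$ and the constant $M$ in conditions (C1)–(C4). In particular, the error laws may change with $n$.

### 2.1 Covariate calibration

For a law $F$ with density $f$ and quantile function $q$, put $\ell(\kappa)=f(q(\kappa))$, $\bar\kappa=\kappa(1-\kappa)$ and

$$
\sigma_F^2(t)=\inf_{1/n\le\kappa\le1-1/n}\left\{\frac{\bar\kappa}{\ell^2(\kappa)}+\frac{t^2}{\bar\kappa}\right\}.\tag{2.1}
$$

The function $\sigma_F(t)$ is continuous and nondecreasing, and $\sigma_F(t)/t$ is nonincreasing. Write $\sigma_j=\sigma_{F_j}$. Let $t_\alpha$ be the unique solution of

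$$
nt^{2+1/a}=\sigma_0^2(t).
$$

Put $v_0(t)=\sigma_0^2(t\vee t_\alpha)$ and $v_j(t)=\sigma_j^2(t)$ for $j\ge1$. Let $t_j$ be the unique solution of

$$
nt^{2+1/s}=v_j(t),\qquad j=0,\dots,d.\tag{2.2}
$$

One may think of $t_j$ as the accuracy with which the $j$th equation calibrates $\xi_j^c$ by itself. Since $\xi_0=\boldsymbol\beta^\tau\boldsymbol\xi$, each $\xi_j$ can also be computed from the other $d$ functions. We therefore define

$$
T_j=\min\Big\{t_j,\ \max_{k\ne j}t_k\Big\},\qquad \Sigma_j=v_j(T_j).\tag{2.3}
$$

Thus the largest $t_j$ is replaced by the second largest. The rates are

$$
r_\beta=\Big(\frac{\Sigma_0+\dots+\Sigma_d}{n}\Big)^{1/2},\qquad
r_\theta=\Big(\frac{\Sigma_0}{n}\Big)^{1/2},\qquad
r_\alpha=\Big(\frac{\Sigma_0}{n}\Big)^{a/(2a+1)}.\tag{2.4}
$$

### 2.2 Estimation and main results

An extreme quantile score is strongly nonlinear on the scale of the calibration error, so plugging in a calibrated covariate creates a bias. We instead replace each response by a nearly unbiased one with smaller variance, recalibrate, and repeat.

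Let $m=\lfloor n/L^5\rfloor$ and $\kappa_0=1/(mL)$. Each round uses one new fold of $mL^3$ observations and $2L^2$ new folds of $m$ observations. For each equation it receives a pilot $\hat g_j$ and a bound $R_j$ on the oscillation of $g_j-\hat g_j$. In the first three stages we drop the index $j$ where possible and write $E=\eta-\hat g(O)$.

*Stage 1: choice of a quantile.* Let $\hat q$ be the empirical quantile function of $E$ in the large fold. Consider the following candidates $(\kappa,D,b)$:

1. $\kappa$ is a power of $1/2$ in $[L/m,1/8]$, $D=\hat q(2\kappa)-\hat q(\kappa_0/2)+R$ and $b=4D$;
2. $\kappa$ and $D$ are computed in the same way from $-E$, and $b=-4D$;
3. $\kappa=1$, $D=\hat q(15/16)-\hat q(1/16)+R$ and $b=4D\sqrt{-1}$.

Choose a candidate that minimizes $D/\sqrt\kappa$. Call the minimum $\hat\sigma$, and put

$$
\rho=L^8\big(\hat\sigma n^{-1/2}+n^{-1}\big).
$$

*Stage 2: de-noising.* Let $x_k=\sin^2\{k\pi/(2L)\}$ for $k=0,\dots,L$. Let $\omega_k$ be the weights for which $\sum_k\omega_kP(x_k)=P'(0)$ for every polynomial $P$ of degree at most $L$. Average $\exp(-x_kE/b)$ in each of $L^2$ small folds. Let $\hat M_k$ be the median of these averages, taken separately for real and imaginary parts. For later observations define

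$$
\eta^*=\hat g(O)-\operatorname{Re}\Big\{b\sum_{k=0}^L\omega_k\frac{\exp(-x_kE/b)}{\hat M_k}\Big\}.\tag{2.5}
$$

*Stage 3: least squares.* Let $\mathcal G$ be the space of square integrable functions

$$
g(O)=c+g_V(V)+g_U(U)+\boldsymbol\theta^\tau\mathbf W+\boldsymbol\alpha(U)^\tau\mathbf X,\qquad \int_0^1g_V=\int_0^1g_U=0 .
$$

Let $\mathcal G_K$ be the subspace in which all component functions are polynomials of degree at most $\lceil a\vee s\rceil$ on each of $K=\lfloor m/L^2\rfloor$ equal intervals. Regress $\eta^*$ on $\mathcal G_K$ in each of the remaining $L^2$ folds. A linear functional of $g$ is estimated by the median of its values at these fits. We apply this rule as follows.

- For $j=0$, estimate the entries of $\boldsymbol\theta$.
- For each $j$, estimate the coefficients of $\xi_j^c$ in the orthonormal piecewise Legendre basis of the same degree on $\lceil\rho_j^{-2/(2s+1)}\rceil$ equal intervals. This gives $\hat\xi_j$.
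- For $j=0$, obtain $\hat{\boldsymbol\alpha}$ and the centered $\hat\alpha_0$ likewise, with $a$ in place of $s$.
- Estimate $\mathbf A=\int\check{\boldsymbol\xi}\,(\boldsymbol\xi^c)^\tau$ and $\mathbf a=\int\check{\boldsymbol\xi}\,\xi_0^c$, where $\check{\boldsymbol\xi}$ is defined below. Put $\hat{\boldsymbol\beta}=\hat{\mathbf A}^{-1}\hat{\mathbf a}$.

*Stage 4: recalibration.* Put $\delta_j=\rho_j^{s^*}$ and $\mu_j=\min\{\delta_j,\max_{k\ne j}\delta_k\}$. If $\mu_j<\delta_j$, which happens for at most one $j$, redefine $\hat\xi_j$ by solving $\hat\xi_0=\sum_{k\ge1}\hat\beta_k\hat\xi_k$. The new pilots are

$$
\hat g_0=\hat\xi_0+\hat\alpha_0+\hat{\boldsymbol\theta}^\tau\mathbf W+\hat{\boldsymbol\alpha}^\tau\mathbf X,\qquad \hat g_j=\hat\xi_j\quad(j\ge1),
$$

and the new bounds are

$$
R_j=L\big(\mu_j+I\{j=0\}\rho_0^{a^*}+\rho_j\big).\tag{2.6}
$$

A preliminary round, with $\hat g_j=0$ and $R_j=L$, is used only to compute $\check{\boldsymbol\xi}=(\hat\xi_1,\dots,\hat\xi_d)^\tau$ in Stage 3. We then run $4L$ full rounds from the same starting values and report the output of the last. Undefined quantities may be set arbitrarily. The procedure uses $a$ and $s$, but not $M$ or the error laws.

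**Theorem 1.** *Under conditions* (C1)–(C3) *in the Appendix, with probability at least $1-1/n$,*

$$
|\hat{\boldsymbol\beta}-\boldsymbol\beta|\le\max_j\rho_j,\qquad
|\hat{\boldsymbol\theta}-\boldsymbol\theta|\le\rho_0,\qquad
\sup_u|\hat{\boldsymbol\alpha}(u)-\boldsymbol\alpha(u)|\le L\rho_0^{a^*},
$$

*and $\max_j\rho_j\lesssim n^{-1/2}$.*

**Remark 1.** The numbers $\rho_j$ are observed, so Theorem 1 provides confidence sets. Condition (C3) restricts the error laws only through their scale. Both $\varepsilon$ and $\mathbf e$ may be Cauchy or discrete, and they may depend on each other.

**Theorem 2.** *Under conditions* (C1)–(C4), *on the event of Theorem 1 we have $\rho_j\lesssim(\Sigma_j/n)^{1/2}$ for every $j$. Consequently,*

$$
|\hat{\boldsymbol\beta}-\boldsymbol\beta|\lesssim r_\beta,\qquad
|\hat{\boldsymbol\theta}-\boldsymbol\theta|\lesssim r_\theta,\qquad
\sup_u|\hat{\boldsymbol\alpha}(u)-\boldsymbol\alpha(u)|\lesssim r_\alpha .
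$$

**Remark 2.** An exponential turns an independent additive error into a constant factor, as in the corrected scores of Nakamura (1990). In (2.5) this factor is removed by $\hat M_k$, so the unknown law enters through only $L$ numbers. The derivative of the normalized exponential at $x=0$ is exactly linear in the calibration error. Evaluating this derivative directly would return the original response. We compute it instead from the values at the Chebyshev nodes $x_k$. For real $b$, the exponentials at the nonzero nodes give most weight to the informative edge of the error distribution.

## 3 Minimax lower bounds

The next result shows that knowledge of the error laws and of the design distribution cannot improve on Theorem 2 by more than logarithmic factors.

**Theorem 3.** *Fix a design satisfying* (C1) *and mutually independent errors satisfying* (C3)–(C4). *Suppose that $M$ exceeds a constant depending only on $a,s,d$. Then*

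$$
\inf_{\tilde{\boldsymbol\beta}}\ \sup\ P\big(|\tilde{\boldsymbol\beta}-\boldsymbol\beta|\ge L^{-C}r_\beta\big)\ge\frac13 ,
$$

*where the supremum is over the parameters satisfying* (C2), *and the estimator may depend on the design and error laws. The same bound holds with $r_\theta$ for each entry of $\boldsymbol\theta$. It holds with $r_\alpha$ for each entry of $\boldsymbol\alpha(u_0)$, at any $u_0\in[0,1]$.*

**Remark 3.** The bound holds for each collection of laws separately. The proof shows that an unknown function which cannot be resolved below the scale $t$ removes about as much information as independent noise of size $t$. It does so even though many observations share each of its fluctuations. The main step is that, after a shared fluctuation is integrated out, the Fisher information matrix has nonpositive off-diagonal entries. It is therefore controlled by its diagonal. The Fisher information of an artificially smoothed law was used for location estimation by Gupta et al. (2022). Here the nuisance functions impose the smoothing.

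**Remark 4.** We have not optimized the logarithmic factors, and the extensive sample splitting makes the procedure a theoretical one. If every $F_j$ has bounded Fisher information, then $r_\beta\asymp r_\theta\asymp n^{-1/2}$, and the theorems say nothing about efficiency constants.

## 4 Examples

Say that a fixed log-concave law has type $\gamma\in[1,2]$ if $\ell(\kappa)\vee\ell(1-\kappa)\asymp\kappa^{1-1/\gamma}$ as $\kappa\to0$. Assign type 2 to laws with finite Fisher information. Uniform and exponential laws have type 1, and the semicircle law has type $3/2$. Gamma and Weibull laws with shape $\gamma\in[1,2]$ have type $\gamma$. Minimizing $\kappa^{2/\gamma-1}+t^2/\kappa$, or using Lemma A.1 when the information is finite, gives

$$
\sigma_F^2(t)\asymp(t\vee n^{-1/\gamma})^{2-\gamma},\qquad 0\le t\le1.
$$

All rates below are understood up to logarithmic factors.

### 4.1 The coefficient of an error-prone covariate

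Let $d=1$ and $a=s$, and let $\varepsilon$ and $e$ have types $\gamma_0$ and $\gamma_1$. Then $t_0=t_\alpha$ and $t_j\asymp n^{-s/(\gamma_js+1)}$. Put $\gamma=\gamma_0\vee\gamma_1$. By (2.3)–(2.4), the minimax rate for $\beta$ is $n^{-\nu}$, where

$$
\nu=\min\Big\{\frac1\gamma,\ \frac12+\frac{s(2-\gamma)}{2(\gamma_0s+1)}\Big\}.
$$

**Table 1** *The exponent $\nu$ when $a=s=2$*

| | $e$ uniform | $e$ semicircle | $e$ normal |
|---|---|---|---|
| $\varepsilon$ uniform | $5/6$ | $2/3$ | $1/2$ |
| $\varepsilon$ semicircle | $5/8$ | $5/8$ | $1/2$ |
| $\varepsilon$ normal | $1/2$ | $1/2$ | $1/2$ |

The entry $2/3$ arises because the response calibrates the covariate better than the surrogate $\eta$ does. With $t_1$ in place of $T_1$, the formula would give $5/8$. The response can repair only one equation in this way. With uniform $\varepsilon$ and two covariates subject to semicircle errors, the minimax exponent is $5/8$.

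### 4.2 The remaining coefficients

In Theorem 6 of Zhang et al. (2018), the measurement error leaves the asymptotic variance of the varying coefficient estimators unchanged. Under irregular model errors, its law can change even the optimal rate.

Let $d=1$, $a=2$ and $s=1$, and let $\varepsilon$ be semicircular. Then $t_\alpha\asymp n^{-1/2}$ and $t_0\asymp n^{-2/5}$. For normal $e$, the minimax rates for $\boldsymbol\theta$ and $\boldsymbol\alpha$ are $n^{-3/5}$ and $n^{-12/25}$. For uniform $e$, they are $n^{-5/8}$ and $n^{-1/2}$.

## Appendix

### A.1 Conditions

Fix $M\ge1$. Let $\mathcal H^s$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,k=\lceil s\rceil-1$ are bounded by $M$, the last being Hölder with exponent $s-k$ and constant $M$.

(C1) The density of $(U,V)$ on $[0,1]^2$ lies between $1/M$ and $M$. Moreover, $|\mathbf W|,|\mathbf X|\le M$ and $\operatorname{Cov}\{(\mathbf W^\tau,\mathbf X^\tau)^\tau\mid U,V\}\succeq\mathbf I/M$.

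(C2) We have $a,s\ge1$, $\alpha_0,\dots,\alpha_p\in\mathcal H^a$ and $\xi_1,\dots,\xi_d\in\mathcal H^s$. Moreover, $\int_0^1\boldsymbol\xi^c(\boldsymbol\xi^c)^\tau\succeq\mathbf I/M$, $|\boldsymbol\theta|\le M$, and $1/M\le|\beta_j|\le M$ for all $j$.

(C3) The vector $(e_0,\dots,e_d)$ is independent of $O$. The quantile function of each $F_j$ satisfies $q(31/32)-q(1/32)\le M$.

(C4) Each $F_j$ either has a log-concave density bounded by $M$, or is *regular*, meaning that it has an absolutely continuous density with Fisher information at most $M$.

A law with both properties in (C4) is treated as regular. The errors need not be centered, since additive constants do not affect $\boldsymbol\beta$, $\boldsymbol\theta$ or $\boldsymbol\alpha$. The lower bound on $|\beta_j|$ allows one equation to be recalibrated from the others.

### A.2 Preliminary lemmas

**Lemma A.1.** *Assume* (C3)–(C4).

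(i) *We have $c(t+1/n)\le\sigma_F^2(t)\le C(1+t^2)$. If $F$ is regular, then $\sigma_F^2(t)\ge c(1+t^2)$. Hence $t_\alpha,t_j\le Cn^{-1/3}$ and $t_\alpha^{1/a},t_j^{1/s}\ge cn^{-1/2}$.*

(ii) *If $f$ is log-concave, then $\ell(x)/x$ is nonincreasing and $\ell(x)/(1-x)$ is nondecreasing. Hence $|\ell'(x)|\le h(x):=\ell(x)/\bar x$, and $\ell(x)\le2\ell(x')$ whenever $x'$ lies between $x$ and $1/2$.*

**Proof.** For regular $F$, the Cauchy–Schwarz inequality gives

$$
\ell^2(\kappa)=\operatorname{Cov}^2\{(f'/f)(e),\,I(e\le q(\kappa))\}\le M\bar\kappa .
$$

Thus $\ell\le M$ in both cases of (C4), and the lower bounds follow from (2.1). By (C3), $\ell(\kappa)\ge1/(2M)$ for some $\kappa\in[1/32,31/32]$, which gives the upper bound.

For log-concave $f$, the derivative $\ell'=(\log f)'\circ q$ is nonincreasing. Thus $\ell$ is concave and nonnegative, and (ii) follows. □

In the next two lemmas we condition on all earlier data.

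**Lemma A.2.** *Assume* (C3), *and suppose that $\Delta=g-\hat g$ has oscillation at most $R$. The following hold with probability at least $1-e^{-cL^2}$ over the folds of Stages 1 and 2.*

(i) *We have $\hat\sigma\le M+2R$. Under* (C4), *for all $t>0$,*

$$
\hat\sigma\le L^C\sigma_F(t)+L^{-11}\sqrt n\,(R-t)_+.\tag{A.1}
$$

(ii) *For a new observation there is a variable $\eta^\circ$ such that $P(\eta^\circ\ne\eta^*)\le\kappa_0$ and*

$$
\big|\mathrm E(\eta^\circ\mid O)-g(O)+\mathrm E\Delta\big|\le CL^2\hat\sigma/\sqrt m,\qquad
\operatorname{Var}(\eta^\circ\mid O)\le CL^4\hat\sigma^2 .
$$

**Proof.** Let $q_E$ be the quantile function of $E=e+\Delta(O)$. Its increments differ from those of $q$ by at most $R$. Since $mL^3\kappa_0=L^2$, Chernoff's inequality shows that, with the required probability, $q_E(x/2)\le\hat q(x)\le q_E(2x)$ at all the levels $x\le1/4$ that are used. It also gives $q_E(7/8)\le\hat q(15/16)\le q_E(31/32)$. The candidates of the first and third kinds therefore satisfy, respectively,

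$$
\begin{aligned}
q(\kappa)-q(\kappa_0)&\le D\le q(4\kappa)-q(\kappa_0/4)+2R,\\
q(7/8)-q(1/8)&\le D\le M+2R .
\end{aligned}\tag{A.2}
$$

In all cases $D\ge R$. Candidates of the second kind are handled by reflection.

*Step 1: part* (i). The third candidate gives $\hat\sigma\le M+2R$. By Lemma A.1, this proves (A.1) for regular $F$.

For log-concave $F$, Lemma A.1(ii) gives

$$
q(4\kappa)-q(\kappa_0/4)=\int_{\kappa_0/4}^{4\kappa}\frac{dx}{\ell(x)}\le \frac{CL\kappa}{\ell(\kappa)} .
$$

Let $\kappa_1$ attain the infimum in (2.1). By reflection, assume $\kappa_1\le1/2$. Put $\kappa_2=\kappa_1\vee(L^{24}/n)$, and take the candidate with $\kappa\in(\kappa_2/8,\kappa_2/4]$. Then $\kappa/\ell(\kappa)\le2\kappa_2/\ell(\kappa_1)$, so

$$
\hat\sigma\le C\Big\{\frac{L\sqrt{\kappa_2}}{\ell(\kappa_1)}+\frac{t+(R-t)_+}{\sqrt{\kappa_2}}\Big\}.
$$

Since $\kappa_1\le\kappa_2\le L^{24}\kappa_1$, (A.1) follows.

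*Step 2: relative variance.* Put $e^\circ=e\vee q(\kappa_0)$ if the selected candidate is of the first kind, and $e^\circ=e$ if it is of the third. Then $P(e^\circ\ne e)\le\kappa_0$. We claim that

$$
\mathrm E|\exp(-xe^\circ/b)|^2\le5\kappa^{-1}|\mathrm E\exp(-xe^\circ/b)|^2,\qquad0\le x\le1.\tag{A.3}
$$

In the first case, (A.2) shows that $J=\exp[-x\{e^\circ-q(\kappa)\}/b]$ satisfies $0<J\le2$ and $\mathrm EJ\ge\kappa$. Hence $\mathrm EJ^2\le2(\mathrm EJ)^2/\kappa$. In the third case, $J=\exp[-x\{e-q(1/2)\}/b]$ satisfies $|J|=1$ and

$$
\operatorname{Re}\mathrm EJ\ge\tfrac34\cos\tfrac14-\tfrac14>5^{-1/2}.
$$

This proves (A.3).

Let $E^\circ=e^\circ+\Delta(O)$ and $M_k=\mathrm E\exp(-x_kE^\circ/b)$. By independence,

$$
\mathrm E\{\exp(-x_kE^\circ/b)/M_k\mid O\}=G(x_k),\qquad
G(x)=\frac{\exp\{-x\Delta(O)/b\}}{\mathrm E\exp(-x\Delta/b)} .
$$

Because $|b|\ge4R$, we have $|1/G(x)-1|\le e^{1/2}-1$ for complex $|x|\le2$. Thus $G$ is analytic and bounded by 3 on this disc. By (A.3), the conditional second moment of $|\exp(-x_kE^\circ/b)/M_k|$ is at most $45/\kappa$.

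In a small fold, $E=E^\circ$ for all observations with probability at least $1-1/L$. By Chebyshev's inequality, each fold average is therefore within $C|M_k|/\sqrt{m\kappa}$ of $M_k$ with probability at least $3/4$. Hoeffding's inequality for the medians now gives, with the required probability,

$$
\max_k|M_k/\hat M_k-1|\le C/\sqrt{m\kappa}\le1 .\tag{A.4}
$$

*Step 3: part* (ii). The Lagrange formula shows that $\omega_k$ has sign $(-1)^{k-1}$. The Chebyshev polynomial $P(x)=\cos\{L\arccos(1-2x)\}$ satisfies $P(x_k)=(-1)^k$. Hence $\sum_k|\omega_k|=|P'(0)|=2L^2$.

By Cauchy's estimate, $G$ is within $3\cdot2^{-L}$ of its Taylor polynomial of degree $L$ on $[0,1]$. Therefore

$$
\Big|\sum_k\omega_kG(x_k)-G'(0)\Big|\le6L^22^{-L},\qquad -bG'(0)=\Delta(O)-\mathrm E\Delta .
$$

Define $\eta^\circ$ by (2.5) with $E^\circ$ in place of $E$. By (A.4), its conditional mean differs from $g(O)-\mathrm E\Delta$ by at most $C|b|L^2\{2^{-L}+(m\kappa)^{-1/2}\}$. Its conditional standard deviation is at most $C|b|L^2\kappa^{-1/2}$. Finally, $|b|=4\hat\sigma\sqrt\kappa$ and $2^{-L}\le m^{-1/2}$. □

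**Lemma A.3.** *Assume* (C1)–(C2), *and let $\|\cdot\|$ be the $L^2$ norm under the law of $O$. The components of any $g\in\mathcal G$ have $L^2[0,1]$ or Euclidean norm at most $C\|g\|$.*

*Suppose also that the conclusion of Lemma A.2(ii) holds. Let $\lambda$ be a linear functional on $\mathcal G$ that vanishes on constants and has norm at most $C$. Then its estimate in Stage 3 has error at most $C\rho/L$, with probability at least $1-e^{-cL^2}$.*

**Proof.** We have $\|g\|^2\ge\mathrm E\operatorname{Var}(g\mid U,V)\ge c(|\boldsymbol\theta|^2+\int|\boldsymbol\alpha|^2)$. The remaining part of $g$ thus has norm at most $C\|g\|$. Its three terms are orthogonal under Lebesgue measure on $[0,1]^2$. This proves the first claim, and it shows that $\|g\|_\infty^2\le CK\|g\|^2$ on $\mathcal G_K$.

We use the following matrix Chernoff bound (Tropp, 2012). Consider $m$ independent positive semidefinite $k\times k$ matrices with mean $\mathbf I$ and norm at most $B$. Their average has smallest eigenvalue at least $1/2$, except with probability $ke^{-m/(8B)}$.

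It follows that, in a given fold and with probability tending to one, the squared empirical norm is at least $\|g\|^2/2$ on $\mathcal G_K$. On this event, the value of $\lambda$ at the fit equals $\sum_iw_i\eta_i^*$. The weights depend only on the covariates, reproduce $\lambda$ on $\mathcal G_K$, and satisfy $\sum_iw_i^2\le C/m$.

Since $a,s\ge1$, the true $g$ is uniformly within $C/K$ of $\mathcal G_K$. Replace $\eta^*$ by $\eta^\circ$ and apply Chebyshev's inequality. With probability at least $3/4$, the error in one fold is at most

$$
C(L^2\hat\sigma/\sqrt m+1/K)\le C\rho/L .
$$

Hoeffding's inequality for the median completes the proof. □

The remaining lemmas serve the lower bound. Given a log-concave $F$, its *trimmed version* keeps $F$ between the quantiles of levels $1/(nL)$ and $1-1/(nL)$, and continues $\ell$ linearly to zero at 0 and 1. This attaches exponential tails and preserves the concavity of $\ell$. The trimmed law is within $2/(nL)$ of $F$ in total variation. Its density is positive, and its score $\psi=(\log f)'$ is bounded and nonincreasing. Trimming does not change $\sigma_F$. We write $\mathsf I(\cdot)$ for the Fisher information for location.

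**Lemma A.4.** *Let $\epsilon$ have a trimmed log-concave law with density at most $M$, and let $0<t\le1/(4M)$. Put*

$$
A=\int_0^1h(x)\min\{h(x),1/t\}\log(1/\bar x)\,dx .
$$

*Then $A\lesssim\sigma_F^{-2}(t)$ and $\mathrm E[|\psi(\epsilon)|\min\{|\psi(\epsilon)|,1/t\}]\le A$. If $Z$ is independent of $\epsilon$ and has a unimodal density $\pi$, then*

$$
\mathsf I(\epsilon+Z)\le A(1+t\|\pi\|_\infty).\tag{A.5}
$$

**Proof.** We first show that

$$
\ell(x)\min\{h(x),1/t\}\le4\sigma_F^{-2}(t),\qquad 1/n\le x\le1-1/n.\tag{A.6}
$$

If $h(x)\le1/t$, then (2.1) gives $\ell(x)h(x)=\bar xh^2(x)\le2\sigma_F^{-2}(t)$. Otherwise, since $h(1/2)\le4M\le1/t$, there is an $x'$ between $x$ and $1/2$ with $h(x')=1/t$. Then $\ell(x)/t\le2\ell(x')h(x')$, and (A.6) follows from the first case.

By (A.6), the interval $[1/n,1-1/n]$ contributes at most $CL^2\sigma_F^{-2}(t)$ to $A$. For $x<1/n$, trimming and Lemma A.1(ii) give $h(x)\le4Lh(1/n)$. By (A.6) at $1/n$, this tail contributes at most $CL^3\sigma_F^{-2}(t)$. The other tail is symmetric. The second assertion follows from $\psi\circ q=\ell'$ and $|\ell'|\le h$.

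Now let $Z$ be uniform on an interval of length $z$, and let $F$ and $f$ refer to the trimmed law. Then

$$
\mathsf I(\epsilon+Z)=\frac1z\int|f(y+z)-f(y)|\,|k(y)|\,dy,\qquad
k(y)=\frac{f(y+z)-f(y)}{F(y+z)-F(y)} .
$$

The number $k(y)$ is the slope of a chord of $\ell$. By Lemma A.1(ii), for every $x\in[F(y),F(y+z)]$,

$$
|k(y)|\le\max\Big\{\frac{f(y+z)}{F(y+z)},\ \frac{f(y)}{1-F(y)}\Big\}\le h(x).
$$

Integrating each of these two bounds gives

$$
\int_{q(x)-z}^{q(x)}|k(y)|\,dy\le\min\{\log(1/\bar x),\ zh(x)\}.
$$

Also $|f(y+z)-f(y)|\le\int_{F(y)}^{F(y+z)}h$. Fubini's theorem therefore yields $\mathsf I(\epsilon+Z)\le A(1+t/z)$.

A unimodal density is the mixture of the uniform laws on its level sets. Under this mixture, $1/z$ has mean $\|\pi\|_\infty$. Convexity of Fisher information proves (A.5). □

Let $\epsilon_i$ be finitely many independent variables as in Lemma A.4, with scores $\psi_i$ and constants $A_i$, and put $B=t^2\sum_iA_i$. Split each score at the level $1/t$ and center both parts. Bounding the small parts in $L^2$ and the large parts in $L^1$ gives

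$$
\mathrm E\Big|\sum_ic_i\psi_i(\epsilon_i)\Big|\le\sqrt B+2B\qquad\text{whenever }\max_i|c_i|\le t.\tag{A.7}
$$

**Lemma A.5.** *In this setting let $y_i=\epsilon_i+\phi_iZ$, where $0<\phi_i\le1$ and $Z$ is independent and uniform on $[0,t]$. Let $\mathcal I$ be the Fisher information matrix for the location of $\mathbf y$. Let $Q(\mathbf y,\cdot)$ be the conditional quantile function of $Z$ given $\mathbf y$, and let $\Upsilon$ be an independent uniform variable on $(0,1)$. Then, for every vector $\mathbf w$,*

$$
\mathbf w^\tau\mathcal I\mathbf w+t^{-2}\,\mathrm E\{\mathbf w^\tau\nabla_{\mathbf y} Q(\mathbf y,\Upsilon)\}^2\le9(1+B)\sum_i\frac{w_i^2A_i}{\phi_i}.
$$

**Proof.** Put $\mathsf p_z(\mathbf y)=\prod_if_i(y_i-\phi_iz)$. The density of $\mathbf y$ is $\mathsf p=t^{-1}\int_0^t\mathsf p_z\,dz$, and

$$
S_i:=\partial_i\log\mathsf p=\mathrm E\{\psi_i(\epsilon_i)\mid\mathbf y\}.
$$

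The scores $\psi_i$ are bounded and have countably many discontinuities. By dominated convergence and the implicit function theorem, $\mathsf p$ and $Q$ are continuously differentiable in $\mathbf y$.

*Step 1: off-diagonal entries.* For $i\ne k$, integration by parts in $y_k$ gives

$$
\mathcal I_{ik}=-\mathrm E\,\partial_kS_i=-\mathrm E\operatorname{Cov}\{\psi_i(y_i-\phi_iZ),\,\psi_k(y_k-\phi_kZ)\mid\mathbf y\}\le0,
$$

because both functions are nondecreasing in $Z$. Apply $\mathcal I\succeq0$ to the vector with entries $|w_i|$. This gives $\sum_{i\ne k}|\mathcal I_{ik}w_iw_k|\le\sum_i\mathcal I_{ii}w_i^2$. Hence

$$
\mathbf w^\tau\mathcal I\mathbf w\le2\sum_i\mathcal I_{ii}w_i^2 .\tag{A.8}
$$

*Step 2: diagonal entries.* Let $\pi_i$ be the density of $Z$ given all coordinates $\mathbf y_{-i}$ other than $y_i$. It is log-concave. The entry $\mathcal I_{ii}$ is the expected Fisher information of $y_i$ given $\mathbf y_{-i}$. By (A.5),

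$$
\mathcal I_{ii}\le A_i\big(1+t\,\mathrm E\|\pi_i\|_\infty/\phi_i\big).
$$

Let $\mathsf p_z^{-i}$ be $\mathsf p_z$ with its $i$th factor omitted. We have $\sup_z\mathsf p_z^{-i}\le\mathsf p_0^{-i}+\int_0^t|\partial_z\mathsf p_z^{-i}|\,dz$. By (A.7),

$$
t\,\mathrm E\|\pi_i\|_\infty=\int\sup_{0\le z\le t}\mathsf p_z^{-i}\,d\mathbf y_{-i}\le1+\sqrt B+2B .
$$

Therefore

$$
\mathcal I_{ii}\le3(1+B)A_i/\phi_i.\tag{A.9}
$$

*Step 3: conditional quantiles.* Log-concavity gives a monotone likelihood ratio in $(y_i,z)$, so $\partial_iQ\ge0$.

For $x>0$, consider the law of $Z-x$ given the observation $\mathbf y+x\boldsymbol\phi$. Its density is proportional to $\mathsf p_z(\mathbf y)$ on $[-x,t-x]$. It is stochastically smaller than the law with density proportional to the same function on $[0,t]$. Thus $Q(\mathbf y+x\boldsymbol\phi,\cdot)\le Q(\mathbf y,\cdot)+x$, and so $\sum_i\phi_i\partial_iQ\le1$. By the Cauchy–Schwarz inequality,

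$$
\mathrm E(\mathbf w^\tau\nabla Q)^2\le\sum_iw_i^2\nu_i/\phi_i,\qquad \nu_i=\mathrm E\,\partial_iQ=\mathrm E\,\partial_i\hat Z,\tag{A.10}
$$

where $\hat Z=\mathrm E(Z\mid\mathbf y)$.

Condition on $\mathbf y_{-i}$. By unimodality of $\pi_i$,

$$
\operatorname{Cov}\{Z,I(Z>z)\}\le t\min\{P(Z>z),P(Z\le z)\}\le t^2\pi_i(z).
$$

Hence $\operatorname{Cov}\{Z,G(Z)\}\le t^2\,\mathrm EG'(Z)$ for every nondecreasing Lipschitz function $G$. Take $G(z)=\mathrm E(\hat Z\mid\mathbf y_{-i},Z=z)$. The left side is then $\operatorname{Var}(\hat Z\mid\mathbf y_{-i})$. Averaging over $\mathbf y_{-i}$ gives $\mathrm E\operatorname{Var}(\hat Z\mid\mathbf y_{-i})\le t^2\phi_i\nu_i$.

Since $\mathrm E(S_i\mid\mathbf y_{-i})=0$, integration by parts yields

$$
\nu_i=-\mathrm E(\hat ZS_i)\le(t^2\phi_i\nu_i\,\mathcal I_{ii})^{1/2}.
$$

Thus $\nu_i\le t^2\phi_i\mathcal I_{ii}$. The lemma follows from (A.8)–(A.10). □

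Fix a smooth function $\phi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals 1 on $[-1/2,1/2]$. Define the random function

$$
\zeta_{t,s}(x)=\sum_{k\in\mathbb Z}Z_k\,\phi(xt^{-1/s}-k),
$$

where the $Z_k$ are independent and uniform on $[0,t]$. It is bounded by $2t$. For $t\le1$, its Hölder norm of order $s$ is bounded by a constant depending only on $s$. Let $H$ denote the $L^2$ distance between square roots of densities.

**Lemma A.6.** *Fix finitely many points $z_i$, with at most $N$ in the support of each summand of $\zeta_{t,s}$. Let $\boldsymbol\zeta$ have entries $\pm\zeta_{t,s}(z_i)$, with fixed signs. Let $\mathbf y=\boldsymbol\epsilon+\boldsymbol\zeta$, where the $\epsilon_i$ are independent, are as in Lemma A.4, and satisfy $Nt^2A_i\lesssim1$. Then, for all $\mathbf w$,*

$$
H^2(\mathbf y+\mathbf w,\mathbf y)\lesssim\sum_iA_iw_i^2 .
$$

*Suppose further that $\mathbf y'=\mathbf E\pm\boldsymbol\zeta$, where $\mathbf E$ is independent of $(\boldsymbol\epsilon,\boldsymbol\zeta)$ and has a density. Assume that $H^2(\mathbf E+\mathbf x,\mathbf E)\le\Lambda|\mathbf x|^2$ for all $\mathbf x$, with $\Lambda Nt^2\lesssim1$. Then the same bound holds for $H^2\{(\mathbf y+\mathbf w,\mathbf y'),(\mathbf y,\mathbf y')\}$.*

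**Proof.** Assign each $i$ to an index $k$ with $\phi(z_it^{-1/s}-k)=1$, and split $\mathbf w$ according to the parity of $k$. By translation invariance and the triangle inequality, it suffices to treat one part, say the even one. The odd summands add an independent random vector, which cannot increase $H$. We may therefore delete them.

The vector $\mathbf y$ now splits into independent blocks, one for each even $k$. The coordinates outside these blocks are independent of the rest and are not shifted. After reflecting the coordinates with a negative sign, Lemma A.5 applies to every block. In each block $B\lesssim1$, and $\phi_i=1$ whenever $w_i\ne0$. The inequality $H^2(\mathbf y+\mathbf w,\mathbf y)\le\mathbf w^\tau\mathcal I\mathbf w/4$ proves the first claim.

For the second claim, represent each $Z_k$ as $Q_k(\mathbf y,\Upsilon_k)$, with independent uniform variables $\Upsilon_k$. Then $\mathbf y'=\mathbf E+\boldsymbol\Phi\mathbf Q(\mathbf y,\boldsymbol\Upsilon)$, where $\|\boldsymbol\Phi\|^2\le N$. Revealing $\boldsymbol\Upsilon$ can only increase $H$. The root density of $(\mathbf y+u\mathbf w,\boldsymbol\Upsilon,\mathbf y')$ is

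$$
\sqrt{\mathsf p}(\mathbf y-u\mathbf w)\ \sqrt{\mathsf p_{\mathbf E}}\big\{\mathbf y'-\boldsymbol\Phi\mathbf Q(\mathbf y-u\mathbf w,\boldsymbol\Upsilon)\big\}.
$$

For fixed $(\mathbf y,\boldsymbol\Upsilon)$, this is an absolutely continuous curve in $L^2(d\mathbf y')$, indexed by $u$. Its speed is at most

$$
|\mathbf w^\tau\nabla\sqrt{\mathsf p}|+\Big\{\mathsf p\,\Lambda N\sum_k(\mathbf w^\tau\nabla Q_k)^2\Big\}^{1/2},
$$

evaluated at $\mathbf y-u\mathbf w$. Integrating over $u\in[0,1]$ and using Minkowski's inequality gives

$$
H\le\tfrac12(\mathbf w^\tau\mathcal I\mathbf w)^{1/2}+\Big\{\Lambda N\sum_k\mathrm E(\mathbf w^\tau\nabla Q_k)^2\Big\}^{1/2}.
$$

Lemma A.5 bounds both terms, because $\Lambda Nt^2\lesssim1$. □

### A.3 Proof of Theorem 1

We show by induction that, at the start of every round, $g_j-\hat g_j$ has oscillation at most $R_j$ and $R_j\le L$. For the starting values this holds because $g_j$ is bounded.

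Assume it for the current round. By Lemma A.2(i), $\rho_j\le L^{10}n^{-1/2}$. Stage 3 estimates at most $Cn$ functionals. By Lemma A.3 they have bounded norms, and each is estimated with error at most $C\rho_j/L$. In particular, $|\hat{\boldsymbol\theta}-\boldsymbol\theta|\le\rho_0$.

A piecewise Legendre expansion of $\xi_j^c$ on $k$ intervals, with these coefficient errors, has uniform error at most $C(k^{-s}+\rho_jk^{1/2})$. Our choice of $k$ gives

$$
\|\hat\xi_j-\xi_j^c\|_\infty\le C\delta_j .
$$

Likewise, $\hat{\boldsymbol\alpha}$ and the centered $\hat\alpha_0$ have uniform error at most $C\rho_0^{a^*}$.

Applied to the preliminary round, this shows that $\|\check{\boldsymbol\xi}-\boldsymbol\xi^c\|_\infty\to0$. Hence $\check{\boldsymbol\xi}$ is bounded and, by (C2), $\mathbf A$ has a bounded inverse. Since $\mathbf a=\mathbf A\boldsymbol\beta$ exactly, every full round satisfies

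$$
|\hat{\boldsymbol\beta}-\boldsymbol\beta|\le C\max_j\rho_j/L .
$$

The $|\beta_k|$ are bounded away from zero and infinity, and $\rho_k\le\delta_k$. A function $\hat\xi_j$ redefined in Stage 4 therefore has uniform error at most $C(\max_{k\ne j}\delta_k+\rho_j)$. Thus (2.6) bounds the new oscillation, and it is at most $L$.

This completes the induction. The total probability of failure is at most $CnLe^{-cL^2}\le1/n$. □

### A.4 Proof of Theorem 2

We work on the event constructed in Section A.3. Let $\rho_j'$ be the value of $\rho_j$ in the following round. Apply (A.1) with $t=R_j-L\rho_j$, where $R_j$ is given by (2.6). Since $\sigma_j\ge cn^{-1/2}$, we obtain

$$
\rho_j'\le L^Cn^{-1/2}\sigma_j\big(\mu_j+I\{j=0\}\rho_0^{a^*}\big)+\rho_j/4.\tag{A.11}
$$

Put $r_j(t)=\{v_j(t)/n\}^{1/2}$ and $\vartheta=a^*\vee s^*<1$. For $t\ge t_\alpha$ we have $\sigma_0^2(t)\le nt^{2+1/a}$. Hence $r_0(t)^{a^*}\le t\vee t_\alpha$ for all $t$. Also $\sigma_j(\Gamma t)\le\Gamma\sigma_j(t)$ for $\Gamma\ge1$.

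Fix $C_1\ge0$, and suppose that in some round

$$
\rho_j\le\Gamma r_j(t),\qquad \mu_j\le L^{C_1}\Gamma^\vartheta t,\qquad\Gamma\ge1.\tag{A.12}
$$

Then (A.11) gives

$$
\rho_j'\le(L^{C_2}\Gamma^\vartheta+\Gamma/4)\,r_j(t)\le\max(\Gamma/2,L^{C_3})\,r_j(t),\tag{A.13}
$$

where $C_2$ and $C_3$ do not depend on the round. In every round, the first inequality in (A.12) holds with $\Gamma=n$, because $\rho_j\lesssim n^{-1/2}$ and $r_j(t)\ge c/n$.

First take $t=t_j$. By (2.2), $r_j(t_j)^{s^*}=t_j$. Since $\mu_j\le\rho_j^{s^*}$, the second inequality in (A.12) follows from the first, with $C_1=0$. Iterating (A.13) shows that $\delta_j\lesssim t_j$ for all $j$, uniformly from round $2L$ onward.

In those rounds we therefore have $\mu_j\lesssim T_j$. Now take $t=T_j$. The second inequality in (A.12) holds for a fixed $C_1$ and all $\Gamma\ge1$. A further $2L$ iterations of (A.13) give $\rho_j\lesssim r_j(T_j)=(\Sigma_j/n)^{1/2}$. The remaining claims follow from Theorem 1. □

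### A.5 Proof of Theorem 3

Replace every log-concave law that is not regular by its trimmed version. This changes the law of the sample by at most $2(d+1)/L$ in total variation.

We condition on the covariates. All intervals used below have length at least $cn^{-2/3}$, by Lemma A.1. By Chernoff's inequality we may assume, outside an event of vanishing probability, that each contains at most $Cn$ times its length of the points $U_i$ or $V_i$.

We start from $\boldsymbol\beta=(1,\dots,1)^\tau$, $\boldsymbol\theta=\mathbf 0$, $\alpha_0=0$ and $\boldsymbol\alpha=\mathbf 0$. We take $\xi_k=P_k$, the orthonormal Legendre polynomial of degree $k$ on $[0,1]$, and put $P_0=P_1+\dots+P_d$. For large $M$, all the perturbations below satisfy (C2).

*Step 1: the priors.* Fix $j$. We construct a prior on $(\boldsymbol\xi,\alpha_0)$ with the following property. Adding any fixed $\mathbf w\in\mathbb R^n$ to the responses of the $j$th equation changes the marginal law of the data by

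$$
H^2\lesssim|\mathbf w|^2/\Sigma_j.\tag{A.14}
$$

(a) If $F_j$ is regular, no perturbation is needed. Indeed, $H^2\le M|\mathbf w|^2/4$ and $\Sigma_j\le C$.

(b) Suppose that $F_0$ is not regular, and draw $\alpha_0=\zeta_{t_\alpha,a}$. Let $\mathbf E$ have entries $\varepsilon_i+\alpha_0(U_i)$. With $N=Cnt_\alpha^{1/a}$ we have $Nt_\alpha^2=C\sigma_0^2(t_\alpha)$. Lemmas A.4 and A.6 give

$$
H^2(\mathbf E+\mathbf w,\mathbf E)\lesssim|\mathbf w|^2/\sigma_0^2(t_\alpha).\tag{A.15}
$$

This proves (A.14) when $j=0$ and $T_0\le t_\alpha$.

(c) In the remaining cases, $F_j$ is not regular and $\Sigma_j=\sigma_j^2(t)$ with $t=T_j$. By (2.3), there is a $k\ne j$ with $t_k\ge t$. With $N=Cnt^{1/s}$, (2.2) gives

$$
Nt^2\le C\min\{v_j(t),v_k(t)\}.
$$

If $j,k\ge1$, add $\zeta_{t,s}$ to $\xi_j$ and subtract it from $\xi_k$. If one of the two indices is 0, add $\zeta_{t,s}$ to the function with the other index. In either case exactly the equations $j$ and $k$ are perturbed, each by $\pm\zeta_{t,s}(V_i)$. There are three possibilities.

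- If $F_k$ is regular, apply the second part of Lemma A.6. The $j$th equation plays the role of $\mathbf y$ and the $k$th that of $\mathbf y'$. Here $\Lambda=M\le C/v_k(t)$.
- If $F_k$ is not regular, $k=0$ and $t<t_\alpha$, also draw $\alpha_0$ independently as in (b). By (A.15), the second part of Lemma A.6 applies with $\Lambda\lesssim1/v_0(t)$.
- Otherwise $F_k$ is not regular and $v_k(t)=\sigma_k^2(t)$. Apply the first part of Lemma A.6 to the $2n$ responses of both equations.

In each case (A.14) follows.

*Step 2: the coefficients $\boldsymbol\theta$ and $\boldsymbol\alpha$.* Use the prior for $j=0$. Increasing $\theta_l$ by $u$ shifts $Y_i$ by $uW_{il}$. For $u=L^{-C}r_\theta$ with $C$ large, (A.14) gives $H\to0$.

Next put $h=r_\theta^{2/(2a+1)}$, so that $h^a=r_\alpha$. Add $L^{-C}h^a\phi\{(\cdot-u_0)/h\}$ to $\alpha_l$. The resulting shift satisfies

$$
|\mathbf w|^2\le C'L^{-2C}nh^{2a+1}=C'L^{-2C}\Sigma_0,
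$$

and again $H\to0$ for large $C$.

*Step 3: the coefficient $\boldsymbol\beta$.* Choose $j$ that maximizes $\Sigma_j$, and use its prior. Put $r=(\Sigma_j/n)^{1/2}\asymp r_\beta$ and $u=L^{-C}r$. If $j=0$, multiply $\boldsymbol\beta$ by $1+u$. If $j\ge1$, multiply $\xi_j$ by $1+u$ and divide $\beta_j$ by $1+u$.

In both cases $\boldsymbol\beta$ moves by at least $u/2$, and only the $j$th equation changes. Its responses are shifted by $uP_j(V_i)$. In case (c) they are also shifted by $u\zeta_{t,s}(V_i)$. By (A.14), the first shift has a vanishing effect for large $C$.

For the second shift, condition on the random functions. The $L^1$ distance created by a shift $\mathbf c$ is at most $\mathrm E|\sum_ic_i\psi(\epsilon_i)|$. We apply (A.7) with $B=nt^2A\lesssim t^2/r^2$. The distance is at most

$$
2u(\sqrt B+2B)\lesssim t+t^2/r .
$$

Since $t\le t_j$, (2.2) gives $r\ge t^{1+1/(2s)}\ge t^{3/2}$. The distance is therefore $\lesssim t^{1/2}\le Cn^{-1/6}$.

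In each of Steps 2 and 3 we have two priors supported on (C2). The target is constant under each, and the two marginal laws of the data are within $o(1)$ in total variation. By Le Cam's two-point inequality, under one of the priors any estimator misses the target by at least half the separation, with probability at least $1/2-o(1)$. This proves the theorem. □
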